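# Mechanisms of Data Fission with Unknown Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when Gaussian data can be split into independent folds without knowing the noise level. Data fission and data thinning produce folds that each see the whole signal, by adding and subtracting artificial noise. However, they need the variance, and it has been unclear whether some other randomization could do without it. This paper answers that question. We observe that independence of the folds is the same identity as commutation of composition with noising, which Bradley et al. (2025) used to explain composition of diffusion models. We then prove three results. (1) If the mean is unconstrained, every valid procedure, however randomized or lossy, is sample splitting in a rotated basis. (2) In a linear model with $n$ observations and $p$ coefficients, $K$ identically distributed folds together retain at most a fraction $(n-p)/((K-1)p)$ of the Fisher information, and this is sharp. (3) A prescribed lossless division of the information is achievable exactly when the ranks of its parts sum to at most $n$. Finally, we give an analogue for gamma and negative binomial data.

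## 1 Introduction

Many analyses need two independent views of one data set, one to choose a model and one to assess it. For instance, suppose we have a single noisy image $X\sim\mathcal N(\mu,\sigma^2I_n)$ and want to both fit and validate a denoiser. If $\sigma$ is known, we can draw $G\sim\mathcal N(0,I_n)$ and set

$$Y_1=X+\sigma G,\qquad Y_2=X-\sigma G. \tag{1}$$

These folds are independent, and each is a noisy copy of the entire image. This construction underlies data fission and data thinning (Rasines & Young, 2023; Leiner et al., 2025; Neufeld et al., 2024), as well as a popular method of self-supervised denoising (Pang et al., 2021).

In practice $\sigma$ is rarely known, and estimating it may require the very model we hoped to validate (Hivert et al., 2024). We could instead give half of the pixels to each fold, but then each fold is blind to half of the signal. Is there a third option? Specifically, which randomized procedures give exactly independent folds when both $\mu$ and $\sigma$ are unknown?

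The case $n=1$ shows the mechanism. Write $t=\sigma^2$, and let $u(\mu,t)$ and $v(\mu,t)$ be the probabilities of an event of the first fold and an event of the second. Whatever the procedure, the probability of any event is a Gaussian smoothing of a bounded function. It is therefore analytic and solves the heat equation. Independence makes $uv$ such a probability too, so

$$0=(\partial_t-\tfrac12\partial_\mu^2)(uv)=-\partial_\mu u\,\partial_\mu v .$$

Hence $u$ or $v$ is constant, and one of the folds is useless.

In higher dimensions this calculation gives only $\nabla u\cdot\nabla v=0$. That condition seems to leave plenty of room, since the two gradients might turn as $(\mu,t)$ varies. Our main theorem shows that they must stay in two fixed orthogonal subspaces. We also determine what changes when the model has residual degrees of freedom from which to learn $\sigma$.

### 1.1 Contributions and Organization

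Section 3 explains why existing ways of handling an unknown variance do not answer our question. Section 4 defines a valid splitter and translates validity into the language of composition. Section 5 classifies all valid splitters for an unconstrained mean (Theorem 5.2), with no assumption of linearity, smoothness, normality of the folds, or recoverability of the data. Section 6 treats general linear models, giving sharp information bounds (Theorem 6.1) and an exact criterion for lossless splitting (Theorem 6.3). Section 7 treats gamma and negative binomial data, and Section 8 discusses consequences. Complete proofs are in the appendices.

## 2 Related Work

**Splitting a single observation.** Neufeld et al. (2024) thin convolution-closed families, assuming that the Gaussian variance, gamma shape or negative binomial dispersion is known. Dharamshi et al. (2025) unify such constructions through sufficiency. The closest result to ours is by Dharamshi et al. (2024). They split replicated Gaussian vectors by an orthogonal rotation, and prove that one multivariate Gaussian vector with an unrestricted unknown covariance cannot be thinned. Thinning requires that the folds jointly lose no information. To our knowledge, the classification of splitters for a single unknown scale has remained open, as has the question of what discarding information can buy.

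**Comparison of experiments.** Hansen & Torgersen (1974) determine when one linear normal experiment with unknown variance can be simulated from another. Their criterion gives our Theorem 6.3 in the special case where the folds are prescribed to have laws $\mathcal N(B_k\mu,\sigma^2I)$. We leave the laws of the folds free.

**Composition of diffusion models.** Bradley et al. (2025) study the operator $p_b\prod_k(p_k/p_b)$. They show that it commutes with Gaussian noising when the distributions are *Factorized Conditionals* in an orthogonal frame, meaning that each $p_k$ alters its own independent block of the background $p_b$. They also note that this structure makes the score differences orthogonal. Soiffer et al. (2026) show that it makes the Feynman–Kac correction vanish. These are sufficient conditions. We take both the identity and the candidate structure from Bradley et al., and prove a converse.

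**Independence and orthogonal subspaces.** Kagan, Linnik & Rao (1973) asked whether polynomials that are independent under one Gaussian law must depend on orthogonal subspaces. Hargé (2005) and Malicet et al. (2016) prove this for special classes. Our hypothesis concerns a family of laws, and our statistics are arbitrary. One step of our proof, Lemma A.3, uses the interpolation argument for convex functions found in Hu (1997) and Hargé (2005).

## 3 Prior Approaches to an Unknown Variance

### 3.1 The Plug-in Variance

The simplest approach is to use a guess $\tau$ in place of $\sigma$ in (1). The folds then have cross-covariance $(\sigma^2-\tau^2)I_n$. When a consistent estimate is available, particular downstream procedures can be justified asymptotically (Rasines & Young, 2023; Leiner et al., 2025). Such results neither provide exactly independent folds nor rule them out.

### 3.2 Dependent Folds

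Alternatively, one can accept dependence and base inference on the conditional law of $Y_2$ given $Y_1$ (Leiner et al., 2025; Dharamshi et al., 2024). This is exact, but the second fold can no longer be treated as a fresh data set. To decide whether these compromises are needed, we require a definition covering every possible procedure.

## 4 Our Proposal: Splitting as Composition

In this section and the next, $X\sim\mathcal N(\mu,tI_n)$ with $(\mu,t)\in\mathbb R^n\times(0,\infty)$.

**Definition 4.1 (Valid Splitter).** A *splitter* is a Markov kernel $\kappa$ from $\mathbb R^n$ to a product of $K\ge2$ standard Borel spaces. It outputs folds $(Y_1,\dots,Y_K)\sim\kappa(\cdot\mid X)$. It is *valid* if the folds are mutually independent for all parameters in some nonempty open subset of the parameter space.

In an exponential family, expectations of bounded functions are real-analytic in the parameters. So a valid splitter in fact gives independent folds at every parameter.

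For an event $A_k$ of fold $k$, put $f_k(x)=\kappa(Y_k\in A_k\mid x)$. Let $N_tf(\mu)=\mathbb E f(\mu+\sqrt t\,G)$ be the noising operator, so that $\mathbb P_{\mu,t}(Y_k\in A_k)=N_tf_k(\mu)$. We regard $f_k$ as an unnormalized density against the flat background $p_b\equiv1$. The unnormalized composition operator is then $\mathcal C[\vec f]=\prod_kf_k$.

**Lemma 4.2 (Validity is Commutation).** *A splitter is valid if and only if, for all events $A_1,\dots,A_K$,*

$$\kappa(A_1\times\dots\times A_K\mid\cdot)=\mathcal C[\vec f]\ \text{ a.e.},\qquad N_t\,\mathcal C[\vec f]=\mathcal C[N_t\vec f]\ \text{ for all }t>0. \tag{2}$$

*Proof.* Let $h=\kappa(A_1\times\dots\times A_K\mid\cdot)$. Validity says that $N_th=\prod_kN_tf_k$ for all $t$. Letting $t\to0$ gives $h=\prod_k f_k$ almost everywhere, and (2) follows. The converse is immediate. ∎

Thus the unknown variance plays the role of diffusion time, and the unknown mean plays the role of the noisy image.

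## 5 Simple Construction of Valid Splitters

### 5.1 Defining the Construction

Factorized Conditionals in an orthogonal frame correspond to the following procedures.

**Definition 5.1 (Projective Splitter).** A splitter is *projective* if there are mutually orthogonal subspaces $E_1,\dots,E_K$, with orthogonal projections $\Pi_k$, and Markov kernels $\kappa_k$ such that

$$\kappa(\cdot\mid x)=\bigotimes_{k=1}^K\kappa_k(\cdot\mid\Pi_kx)\quad\text{for almost every }x. \tag{3}$$

That is, we rotate the data, deal out the coordinates, and let each fold process its share with private randomness. The projections $\Pi_kX$ are independent at every parameter, so projective splitters are valid.

### 5.2 Does Anything Else Work?

**Theorem 5.2 (Classification of Splitters).** *Every valid splitter for $\mathcal N(\mu,tI_n)$ is projective.*

The law of fold $k$ therefore depends on $\mu$ only through $\Pi_k\mu$. If one fold identifies the whole mean, as both folds do in (1), then every other fold is independent of $X$.

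The theorem rests on a converse to the commutation result of Bradley et al. The *spectrum* of a bounded function is the support of its distributional Fourier transform.

**Theorem 5.3 (Rigidity of Composition).** *For bounded measurable $f,g:\mathbb R^n\to\mathbb R$, the following are equivalent.*

1. *$N_t(fg)=N_tf\cdot N_tg$ for all $t>0$.*
2. *Every vector in the spectrum of $f$ is orthogonal to every vector in the spectrum of $g$.*
3. *Almost everywhere, $f$ and $g$ are functions of the projections onto two orthogonal subspaces.*

*Proof (Sketch).* In space and time, the frequencies of a heat solution lie on a paraboloid. The frequencies of a product arise by convolution, and may cancel. The Titchmarsh–Lions theorem rules out cancellation at exposed points. It follows that for almost every $m$, the points of the two spectra nearest to $m$ are orthogonal. Nearest-point maps are gradients of convex functions, and these functions are even because $f$ and $g$ are real. A Gaussian covariance identity then forces the entire spectra to be orthogonal. Appendix A proves both theorems in full. ∎

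**Remark 5.4.** No purely local argument can prove Theorem 5.3. The functions $x_1^2-x_2^2$ and $x_1x_2$ are harmonic, and so is their product. They satisfy condition 1 and violate condition 3. They are excluded only because they are unbounded.

**Remark 5.5.** A random train/test split gives folds that are independent conditionally on a seed drawn independently of $X$. Theorem 5.2 then applies for almost every seed, since validity can be checked on countably many events and parameters.

The classification extends to any covariance model with an unknown scale.

**Corollary 5.6 (Unknown Covariance).** *Let $\mathcal S$ be a nonempty set of positive definite matrices, closed under positive scaling. A splitter gives independent folds under $\mathcal N(\mu,\Sigma)$ for all $\mu\in\mathbb R^n$ and $\Sigma\in\mathcal S$ if and only if it has the form (3) for subspaces satisfying, in place of orthogonality,*

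$$a^\top\Sigma b=0\qquad\text{for all }\Sigma\in\mathcal S,\ a\in E_j,\ b\in E_k,\ j\ne k.$$

*If $\mathcal S$ contains all positive diagonal matrices, the folds use disjoint sets of the original coordinates. If $\mathcal S$ contains all positive definite matrices, at most one fold depends on the data.*

## 6 Splitting in Linear Models

So far the mean has been free in all $n$ directions. Now suppose it lies in a known subspace of dimension $p\ge1$, leaving $r=n-p$ residual degrees of freedom. After a rotation,

$$X=(Z,W),\qquad Z\sim\mathcal N(\mu,tI_p),\qquad W\sim\mathcal N(0,tI_r),$$

with $Z$ and $W$ independent. Validity now refers to the parameter space $\mathbb R^p\times(0,\infty)$.

At a given parameter, define the normalized score and information of fold $k$ by

$$s_k=\mathbb E\big[(Z-\mu)/\sqrt t\ \big|\ Y_k\big],\qquad J_k=\mathbb E[s_ks_k^\top].$$

The Fisher information of $Y_k$ about $\mu$ is $J_k/t$, and that of $X$ is $I_p/t$. For independent folds, $\sum_kJ_k\preceq I_p$. Construction (1) achieves $J_1=J_2=I_p/2$ when $t$ is known. When $t$ is unknown, any overlap between the $J_k$ must be paid for with residuals.

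**Theorem 6.1 (Cost of Overlap).** *At every parameter, a valid splitter satisfies*

$$\sum_{j<k}\operatorname{tr}(J_jJ_k)\le\frac r2, \tag{4}$$

*and the factor $1/2$ cannot be replaced by a smaller universal constant. If the folds have the same law as one another at every parameter, their common information $J$ satisfies*

$$K\operatorname{tr}J\le\min\Big\{p,\ \frac r{K-1}\Big\}. \tag{5}$$

*Equality in (5) is attainable whenever its right side is an integer. In particular, it is always attainable for $K=2$.*

Both bounds follow from an identity that measures the failure of commutation.

**Lemma 6.2 (Overlap Identity).** *Let $R=(|W|^2/t-r)/2$ and $a_k=\mathbb E[R\mid Y_k]$. For a valid splitter,*

$$\mathbb E[R\mid Y_1,\dots,Y_K]=\sum_ka_k-\sum_{j<k}s_j\cdot s_k. \tag{6}$$

Bound (4) uses $\operatorname{Var}R=r/2$, and bound (5) uses $R\ge-r/2$. The proofs are in Appendix B.

If no information about the mean is discarded, we can say exactly which divisions are possible.

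**Theorem 6.3 (Lossless Splitting).** *Let $J_1,\dots,J_K$ be positive semidefinite with $\sum_kJ_k=I_p$. Some valid splitter has these information matrices at some parameter if and only if*

$$\sum_k\operatorname{rank}J_k\le n.$$

*In that case a deterministic projective splitter has them at every parameter.*

The proof is in Appendix C. In particular, the division $J_k=\epsilon_kI_p$ produced by Gaussian thinning, with all $\epsilon_k>0$, is available without the variance exactly when $n\ge Kp$. The threshold does not depend on how small the fractions are.

One might guess that valid splitters are always projective, or that the rank bound holds for lossy splitters too. A single residual defeats both guesses.

**Lemma 6.4 (Non-Projective Splitters).** *For every $p$ and every $r\ge1$, there is a valid splitter with two identically distributed folds, each of which identifies $(\mu,t)$ and has $J_k\succ0$.*

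The construction is in Appendix D. A projective splitter has $\operatorname{rank}J_k\le\dim E_k$, so this one is not projective when $p>r$. Together with Theorem 5.2, the lemma shows that two independent folds can both identify the mean if and only if $n>p$. Theorem 6.1 limits how informative they can be.

## 7 Splitting Gamma and Count Data

The Gaussian argument began with a linear equation satisfied by every event probability. The gamma family has such an equation too.

**Theorem 7.1 (Unknown Dispersion).** *Let $X_1,\dots,X_n$ be independent gamma variables with shapes $\alpha_i$ and rates $\beta_i$. Alternatively, let them be negative binomial, that is, Poisson with these gamma variables as means. Suppose a splitter gives independent folds for all $(\alpha,\beta)\in(0,\infty)^{2n}$. Then there are disjoint sets $M_k\subseteq[n]$ such that $\kappa(\cdot\mid x)=\bigotimes_k\kappa_k(\cdot\mid x_{M_k})$ almost everywhere.*

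The proof is in Appendix E. In particular, one count with unknown mean and dispersion cannot be shared between two independent folds. The theorem does not cover several observations constrained to have a common dispersion.

## 8 Practical implications

### 8.1 Connections with prior work

**Nonparametric regression.** Monotone signals, and signals in a Lipschitz or total variation ball, form sets with nonempty interior in $\mathbb R^n$. So Theorem 5.2 applies to these models, even if the variance is known to lie in a short interval.

**Self-supervised denoising.** Recorruption uses (1) and needs the noise level (Pang et al., 2021). Masking needs no noise level but hides pixels (Batson & Royer, 2019). Theorem 5.2 shows that exact independence at an unknown noise level requires masking in some orthonormal basis.

**Knockoffs.** Fixed-design knockoffs assume $n\ge2p$ (Barber & Candès, 2015). They can be viewed as splitting the least squares estimate into two independent parts (Li & Fithian, 2021; Sarkar & Tang, 2022). Theorem 6.3 shows that every lossless split into two full-rank parts needs $n\ge2p$, whatever the distributions of the parts.

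### 8.2 A practical check

Before looking for an exact splitter, one should count residual degrees of freedom. By (4), folds with $J_1\succeq\epsilon_1I_p$ and $J_2\succeq\epsilon_2I_p$ require $n-p\ge2\epsilon_1\epsilon_2p$. For a numerical example, take $n=1000$ and $p=900$. By (5), the best two identically distributed folds together retain exactly $1/9$ of the information, measured by trace. The best five retain exactly $1/36$.

## 9 Conclusion

Splitting Gaussian data at an unknown noise level is equivalent to making composition commute with diffusion. For an unconstrained mean, this leaves only sample splitting in a rotated basis. For a linear model, folds can overlap to an extent set by the residual degrees of freedom. Our results concern exact independence, and leave room for approximate methods when the variance can be estimated well.

## A Proofs for Section 5

We use three standard facts about distributions.

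- **Theorem of supports** (Titchmarsh–Lions; Hörmander, 1990, Theorem 4.3.3). If $U,V$ are compactly supported distributions, then $\operatorname{conv}\operatorname{supp}(U*V)=\operatorname{conv}\operatorname{supp}U+\operatorname{conv}\operatorname{supp}V$.
- A tempered distribution supported in $[0,\infty)$ is zero if its Laplace transform vanishes at every $t>0$.
- A tempered distribution whose Fourier transform is supported at the origin is a polynomial.

We normalize the Fourier transform so that, for bounded $f$,

$$N_tf(\mu)=\big\langle\hat f(\xi),\,e^{i\mu\cdot\xi-t|\xi|^2/2}\big\rangle. \tag{7}$$

Let $\iota(\xi)=(\xi,|\xi|^2/2)$, and let $\mathcal P=\iota(\mathbb R^n)\subset\mathbb R^{n+1}$ be the paraboloid. Define the lift $U_f$ by $\langle U_f,\psi\rangle=\langle\hat f,\psi\circ\iota\rangle$. Since $\iota$ is a proper embedding, $U_f$ is a distribution with support $\iota(\operatorname{supp}\hat f)$. Addition is a proper map on $\mathcal P\times\mathcal P$, so any two distributions supported in $\mathcal P$ can be convolved.

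**Lemma A.1.** *If $N_t(fg)=N_tf\cdot N_tg$ for all $t>0$, then $U_f*U_g=U_{fg}$.*

*Proof.* Fix $\varphi\in C_c^\infty(\mathbb R^n)$. For Schwartz functions $\psi$ on $\mathbb R$, put

$$D(\psi)=\Big\langle\hat f\otimes\hat g,\ \varphi(\xi+\eta)\,\psi\Big(\tfrac{|\xi|^2+|\eta|^2}2\Big)\Big\rangle-\Big\langle\widehat{fg},\ \varphi(\zeta)\,\psi\Big(\tfrac{|\zeta|^2}2\Big)\Big\rangle .$$

Both test functions are Schwartz and depend continuously on $\psi$. So $D$ is a tempered distribution, and it is supported in $[0,\infty)$.

Write $\varphi(\zeta)=\int\rho(\mu)e^{i\mu\cdot\zeta}d\mu$ with $\rho$ Schwartz, and take $\psi(\tau)=e^{-t\tau}$ for $\tau\ge-1$. The Gaussian factors make the integrals over $\mu$ converge in Schwartz space, so they can be taken outside the pairings. By (7),

$$D(\psi)=\int\rho(\mu)\,\big[N_tf\cdot N_tg-N_t(fg)\big](\mu)\,d\mu=0 .$$

Hence $D=0$. Thus $U_f*U_g$ and $U_{fg}$ agree on all product test functions $\varphi\otimes\psi$, and so are equal. ∎

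**Lemma A.2.** *Under the same hypothesis, let $S,S'$ be the spectra of $f,g$. If $m\in\mathbb R^n$ has a unique nearest point $a$ in $S$ and a unique nearest point $b$ in $S'$, then $a\cdot b=0$.*

*Proof.* Consider the linear functional $\ell(\zeta,\tau)=\tau-m\cdot\zeta$. We have

$$\ell(\iota(\xi))=\tfrac12\big(|\xi-m|^2-|m|^2\big).$$

So $\ell$ has compact sublevel sets on $\mathcal P$. Its unique minimizers on $\operatorname{supp}U_f$ and $\operatorname{supp}U_g$ are $\iota(a)$ and $\iota(b)$. Put $z=\iota(a)+\iota(b)$.

Choose $\chi\in C_c^\infty(\mathbb R^{n+1})$ equal to $1$ near $\iota(a)$ and $\iota(b)$, and set $U=\chi U_f$ and $V=\chi U_g$. By the theorem of supports, $z$ is the unique minimizer of $\ell$ on $\operatorname{conv}\operatorname{supp}(U*V)$. That minimum is attained on the support itself, so $z\in\operatorname{supp}(U*V)$.

By compactness of the sublevel sets, there is $\delta>0$ such that $\ell\ge\ell(\iota(a))+\delta$ on $\operatorname{supp}(U_f-U)$ and $\ell\ge\ell(\iota(b))+\delta$ on $\operatorname{supp}(U_g-V)$. Therefore

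$$U_f*U_g-U*V=(U_f-U)*U_g+U*(U_g-V)$$

is supported in $\{\ell\ge\ell(z)+\delta\}$, and vanishes near $z$. Hence $z\in\operatorname{supp}(U_f*U_g)$. By Lemma A.1, $z\in\mathcal P$, which says that $|a+b|^2=|a|^2+|b|^2$. ∎

For a nonempty closed set $S$, define the finite convex function

$$\phi_S(m)=\sup_{a\in S}\big(m\cdot a-\tfrac12|a|^2\big)=\tfrac12|m|^2-\tfrac12\operatorname{dist}(m,S)^2 .$$

Every point of $S$ nearest to $m$ is a subgradient of $\phi_S$ at $m$. So for almost every $m$ the nearest point is unique and equals $\nabla\phi_S(m)$. Its norm is at most $2|m|+\operatorname{dist}(0,S)$.

**Lemma A.3.** *Let $S=-S$ and $S'=-S'$ be nonempty closed sets. If $\nabla\phi_S\cdot\nabla\phi_{S'}=0$ almost everywhere, then $S\perp S'$.*

*Proof.* For $s>0$, the functions $\Phi_s=N_s\phi_S$ and $\Psi_s=N_s\phi_{S'}$ are smooth, even and convex. Their spatial derivatives of positive order grow at most linearly, locally uniformly in $s$. For $0<s<1$ define

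$$e(s)=N_{1-s}\big[\nabla\Phi_s\cdot\nabla\Psi_s\big](0).$$

The gradients obey a linear growth bound uniform in $s\in(0,1]$, and converge almost everywhere to $\nabla\phi_S$ and $\nabla\phi_{S'}$ as $s\to0$. Dominated convergence and the hypothesis give $e(0+)=0$. Evenness gives $e(1-)=\nabla\Phi_1(0)\cdot\nabla\Psi_1(0)=0$. By the heat equation,

$$e'(s)=-N_{1-s}\big[\operatorname{tr}(\nabla^2\Phi_s\,\nabla^2\Psi_s)\big](0).$$

The trace is continuous and nonnegative, since both Hessians are positive semidefinite. It must therefore vanish identically. In particular, $H=\nabla^2\Phi_{1/2}(0)$ and $H'=\nabla^2\Psi_{1/2}(0)$ have orthogonal ranges.

Let $v\in\ker H$. The distribution $\partial_v^2\phi_S$ is a nonnegative measure, and its integral against a Gaussian density is $v^\top Hv=0$. So it is zero, and $\phi_S$ is affine on every line parallel to $v$. Being even, $\phi_S$ is constant on $\mathbb Rv$. For each $a\in S$ we have $\phi_S(\lambda v)\ge\lambda\,v\cdot a-|a|^2/2$ for all real $\lambda$, which forces $v\cdot a=0$. Thus $S\subseteq\operatorname{range}H$. Likewise $S'\subseteq\operatorname{range}H'$. ∎

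**Lemma A.4.** *Let $f$ be bounded with spectrum in a subspace $E$. Write $x=(y,z)\in E\times E^\perp$, and let $\bar f(y)$ be the average of $f(y,z)$ over a standard Gaussian $z$. Then $f(y,z)=\bar f(y)$ almost everywhere.*

*Proof.* For a Schwartz function $\rho$ on $E$, the bounded function $z\mapsto\int f(y,z)\rho(y)\,dy$ has Fourier transform supported at the origin. It is a bounded polynomial, hence constant, and averaging shows that the constant is $\int\bar f\rho$. So $f-\bar f$ annihilates all product test functions. ∎

*Proof (Theorem 5.3).* Assume condition 1. If either spectrum is empty, condition 2 is vacuous. Otherwise both spectra are symmetric, since $f$ and $g$ are real, and Lemmas A.2 and A.3 give condition 2. Lemma A.4 shows that 2 implies 3. Finally, 3 implies 1 because projections of an isotropic Gaussian onto orthogonal subspaces are independent. ∎

*Proof (Theorem 5.2).* Let $E_k$ be the linear span of the spectra of all the functions $\kappa(Y_k\in A\mid\cdot)$. Apply Lemma 4.2 with all but two of the events equal to the whole space. Theorem 5.3 then gives $E_j\perp E_k$ for $j\ne k$.

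For $y\in E_k$, define $\kappa_k(A\mid y)$ as the average of $\kappa(Y_k\in A\mid y+z)$ over a standard Gaussian $z\in E_k^\perp$. This is a Markov kernel. By Lemma A.4 and the first identity in (2), the two sides of (3) agree almost everywhere on each rectangle. A countable $\pi$-system of rectangles generates the product $\sigma$-field, so (3) follows. ∎

*Proof (Corollary 5.6).* Sufficiency holds because the $\Pi_kX$ are jointly Gaussian and uncorrelated. For necessity, define $E_k$ as above. For each $\Sigma\in\mathcal S$, the splitter $\kappa(\cdot\mid\Sigma^{1/2}x)$ is valid for the isotropic model, and its spectra span the subspaces $\Sigma^{1/2}E_k$. These are mutually orthogonal, which is the stated condition. Formula (3) follows as before.

If $\mathcal S$ contains all positive diagonal matrices, then $a_ib_i=0$ for every $i$, so different $E_k$ involve disjoint coordinates. If it contains all positive definite matrices, then $ab^\top+ba^\top=0$, so $a=0$ or $b=0$. ∎

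## B Proof of Lemma 6.2 and Theorem 6.1

Translating $Z$ and rescaling $X$ preserves the model. So here and in Appendix C we may take the parameter of interest to be $(\mu,t)=(0,1)$. Unmarked expectations refer to this parameter.

The $s_k$ are independent and centered, and $\mathbb E[Zs_k^\top]=J_k$. Hence

$$\operatorname{Cov}\Big(Z-\sum_ks_k\Big)=I_p-\sum_kJ_k\succeq0. \tag{8}$$

*Proof (Lemma 6.2).* Let $L=\partial_t-\frac12\Delta_\mu$. For a bounded function $\phi$ of the folds, put $u=\mathbb E_{\mu,t}\phi$. Differentiating the Gaussian density at $(0,1)$ gives

$$\nabla_\mu u=\mathbb E[\phi Z],\qquad\Delta_\mu u=\mathbb E[\phi\,(|Z|^2-p)],\qquad\partial_tu=\tfrac12\mathbb E[\phi\,(|X|^2-n)].$$

Thus $Lu=\mathbb E[\phi R]$. Now take $\phi=\prod_k\phi_k(Y_k)$ with bounded factors, and set $u_k=\mathbb E_{\mu,t}\phi_k(Y_k)$. Validity gives $u=\prod_ku_k$, so

$$Lu=\sum_kLu_k\prod_{l\ne k}u_l-\sum_{j<k}\nabla u_j\cdot\nabla u_k\prod_{l\ne j,k}u_l .$$

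At $(0,1)$ we have $Lu_k=\mathbb E[\phi_ka_k]$ and $\nabla u_k=\mathbb E[\phi_ks_k]$. By independence, the last display becomes

$$\mathbb E[\phi R]=\mathbb E\Big[\phi\Big(\sum_ka_k-\sum_{j<k}s_j\cdot s_k\Big)\Big].$$

Such products $\phi$ determine the conditional expectation, which proves (6). ∎

*Proof (Theorem 6.1).* The folds are independent and all $a_k,s_k$ are centered. So the terms on the right of (6) are mutually orthogonal in $L^2$. Also $\mathbb E(s_j\cdot s_k)^2=\operatorname{tr}(J_jJ_k)$. Therefore

$$\sum_k\mathbb Ea_k^2+\sum_{j<k}\operatorname{tr}(J_jJ_k)\le\mathbb ER^2=r/2,$$

which gives (4).

For sharpness, let the mean range over the vectors in $\mathbb R^n$ with coordinate sum zero, so that $r=1$. Give each of the $n$ original coordinates its own fold. Then $J_k=v_kv_k^\top$, where $v_k$ is the projection of the $k$-th basis vector onto that hyperplane. Since $v_j\cdot v_k=-1/n$ for $j\ne k$, the left side of (4) is $(n-1)/(2n)$, which tends to $1/2$.

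Next suppose the folds have the same law at every parameter. The identities $\mathbb E[\phi_ks_k]=\nabla u_k$ and $\mathbb E[\phi_ka_k]=Lu_k$ show that $(s_k,a_k)$ is the same function of $Y_k$ for every $k$. So these pairs are i.i.d., with some law $\nu$ on $\mathbb R^{p+1}$. Since $R\ge-r/2$, identity (6) gives

$$\sum_{j<k}s_j\cdot s_k\le\sum_ka_k+r/2\qquad\nu^{\otimes K}\text{-almost everywhere}.$$

This inequality defines a closed set, so it holds throughout $(\operatorname{supp}\nu)^K$, including on the diagonal. Thus $\binom K2|s|^2\le Ka+r/2$ for every $(s,a)\in\operatorname{supp}\nu$. Integrating against $\nu$ gives $K(K-1)\operatorname{tr}J\le r$. By (8), also $K\operatorname{tr}J\le p$. This proves (5).

Finally, suppose the right side of (5) is an integer $m$. For each $i\le m$, group $Z_i$ with $K-1$ residual coordinates, using disjoint groups. Apply to each group an orthogonal matrix whose first column is $K^{-1/2}(1,\dots,1)^\top$, and send the $k$-th output to fold $k$. The folds are i.i.d. $\mathcal N(\mu_{1:m}/\sqrt K,\,tI_m)$, so $K\operatorname{tr}J=m$. ∎

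## C Proof of Theorem 6.3

We use Cramér's theorem (1936): if a finite sum of independent random vectors is Gaussian, then every summand is Gaussian, possibly degenerate. The vector case follows from the scalar case by taking linear functionals.

Put $V_k=\operatorname{range}J_k$ and $d=\sum_k\dim V_k$.

**Sufficiency.** Write $J_k=B_k^\top B_k$, where $B_k$ has $\dim V_k$ rows. Stack the $B_k$ and append $n-d$ zero rows. The resulting $n\times p$ matrix has orthonormal columns, so it forms the first $p$ columns of an orthogonal matrix $O$. The corresponding blocks of $OX$ are independent, with laws $\mathcal N(B_k\mu,tI)$ and informations $J_k$.

**Necessity.** Regard the scores at $(0,1)$ as fixed statistics $T_k$ of the folds. By (8), $Z=\sum_kT_k$ almost surely. The laws of $(X,Y_1,\dots,Y_K)$ at different parameters are mutually absolutely continuous, so this identity holds at every parameter. Cramér's theorem gives

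$$T_k\sim\mathcal N(0,J_k)\ \text{ at }(0,1),\qquad T_k\sim\mathcal N(m_k,\tfrac12C_k)\ \text{ at }(0,\tfrac12),$$

for some $m_k$ and $C_k\succeq0$ with $\sum_km_k=0$ and $\sum_kC_k=I_p$. Equivalent laws have the same support, so $m_k\in V_k$ and $\operatorname{range}C_k=V_k$.

For $y=(y_k)\in\prod_kV_k$, write $z=\sum_ky_k$ and define

$$Q_C(y)=\sum_ky_k^\top C_k^+y_k-|z|^2=\sum_k(y_k-C_kz)^\top C_k^+(y_k-C_kz),$$

where $+$ denotes the pseudoinverse. Thus $Q_C\ge0$, with equality exactly when $y_k=C_kz$ for all $k$. Let $D_C=\prod_k\det(C_k|_{V_k})$, and define $Q_J$ and $D_J$ in the same way. With $m=(m_k)$, the densities of $T=(T_k)$ on $\prod_kV_k$ at the two parameters are

$$\rho_1(y)=(2\pi)^{-d/2}D_J^{-1/2}e^{-Q_J(y)/2-|z|^2/2},\qquad\rho_{1/2}(y)=\pi^{-d/2}D_C^{-1/2}e^{-Q_C(y-m)-|z|^2}.$$

The likelihood ratio of $(0,\frac12)$ to $(0,1)$ is $2^{n/2}e^{-|X|^2/2}$. This is at most $2^{n/2}e^{-|Z|^2/2}$, which is a function of $T$. Hence $\rho_{1/2}(y)\le2^{n/2}e^{-|z|^2/2}\rho_1(y)$ almost everywhere, and everywhere by continuity. Equivalently,

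$$2^{d/2}D_C^{-1/2}e^{-Q_C(y-m)}\le2^{n/2}D_J^{-1/2}e^{-Q_J(y)/2}. \tag{9}$$

Fix $v\in\mathbb R^p$ and substitute $y_k=m_k+\lambda C_kv$. The left side of (9) is then a positive constant, so $Q_J(y)$ stays bounded as $\lambda\to\infty$. Hence $Q_J((C_kv)_k)=0$, that is, $C_kv=J_kv$ for every $k$. Since $v$ was arbitrary, $C_k=J_k$ and $D_C=D_J$. Taking $y=m$ in (9) now gives $2^{d/2}\le2^{n/2}$. ∎

## D Proof of Lemma 6.4

Let $W_1$ be one residual coordinate. Independently of each other and of $X$, draw $\xi_1,\xi_2\sim\mathcal N(0,I_p)$ and phases $\varphi_1,\varphi_2$ uniform on $[0,2\pi)$. Put $\theta_k=\xi_k\cdot Z+\varphi_k$ and

$$g_k=\tfrac13\cos\theta_k\,\cos(|\xi_k|W_1),$$

$$g_{12}=\tfrac1{18}\Big[\cos(\theta_1+\theta_2)\cos(|\xi_1-\xi_2|W_1)+\cos(\theta_1-\theta_2)\cos(|\xi_1+\xi_2|W_1)\Big].$$

Draw signs $\varepsilon_1,\varepsilon_2\in\{\pm1\}$ with probabilities $\frac14(1+\varepsilon_1g_1+\varepsilon_2g_2+\varepsilon_1\varepsilon_2g_{12})$. These sum to one, and are positive because $\frac13+\frac13+\frac19<1$. Output $Y_k=(\xi_k,\varphi_k,\varepsilon_k)$.

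Condition on the frequencies and phases. The Gaussian characteristic function gives

$$\mathbb E_{\mu,t}\,g_k=c_k:=\tfrac13e^{-t|\xi_k|^2}\cos(\xi_k\cdot\mu+\varphi_k).$$

Since $|\xi_1+\xi_2|^2+|\xi_1-\xi_2|^2=2|\xi_1|^2+2|\xi_2|^2$, it also gives $\mathbb E_{\mu,t}\,g_{12}=c_1c_2$. The conditional law of the signs is therefore $\prod_k\frac12(1+\varepsilon_kc_k)$. So the folds are i.i.d. at every parameter.

The law of $Y_k$ determines the continuous function $(\xi_k,\varphi_k)\mapsto c_k$, and hence determines $(\mu,t)$. If $v^\top J_kv=0$, every event probability of fold $k$ has zero $\mu$-derivative in direction $v$ at that parameter. This forces $(v\cdot\xi)\sin(\xi\cdot\mu+\varphi)=0$ for almost every $(\xi,\varphi)$, so $v=0$. ∎

## E Proof of Theorem 7.1

The gamma density $\gamma_{\alpha,\beta}$ satisfies $\beta\,\partial_\beta\gamma_{\alpha,\beta}=-\alpha(\gamma_{\alpha+1,\beta}-\gamma_{\alpha,\beta})$. In both models, an event probability $u(\alpha,\beta)$ is the expectation of a bounded function of independent gamma variables. So $u$ is real-analytic, and

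$$\beta_i\,\partial_{\beta_i}u=-\alpha_i\,\delta_iu,\qquad\delta_iu:=u(\alpha+e_i,\beta)-u(\alpha,\beta). \tag{10}$$

Let $u,v$ be event probabilities of two different folds. By independence, (10) holds for $u$, $v$ and $uv$. Since $\delta_i(uv)=u\,\delta_iv+v\,\delta_iu+\delta_iu\,\delta_iv$, we obtain $\delta_iu\,\delta_iv=0$. By analyticity, one of the two factors vanishes identically.

Let $M_k$ consist of those $i$ for which $\delta_iu\not\equiv0$ for some event of fold $k$. We have just shown that these sets are disjoint. By (10), the law of fold $k$ does not depend on $\beta_i$ for $i\notin M_k$.

Fix $\alpha$. Define $\kappa_k(A\mid x_{M_k})$ by averaging $\kappa(Y_k\in A\mid x)$ over the coordinates outside $M_k$, drawn with $\beta_i=1$. For every $\beta$, the splitters $\kappa$ and $\bigotimes_k\kappa_k$ give independent folds with the same marginal laws. They therefore give the same probability to each rectangle.

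With $\alpha$ fixed, both models are full-rank exponential families with natural statistic $X$, and so are complete. Hence the two kernels agree almost everywhere on each rectangle. A countable generating $\pi$-system of rectangles shows that they agree almost everywhere as measures. ∎
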